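# Equilibrium Selection by Fictitious Play in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensive-form fictitious play (XFP) approaches the set of Nash equilibria in games with the fictitious play property, but may settle on implausible equilibria. This paper introduces two rules for choosing XFP's approximate best responses that strengthen this guarantee. Both apply to finite games with perfect recall and leave the update unchanged. Under the first, randomized rule, the limit set of the realization plans is almost surely a *sink*: a minimal set from which approximate best responses cannot escape. In games with the fictitious play property, this sink is an attracting component of Nash equilibria. If the property survives small restrictions of the strategy sets, as it does in potential games, the component contains a strategically stable set. These guarantees are asymptotic. Under the second rule, which uses slowly vanishing trembles, XFP approaches the set of proper equilibria in two-player zero-sum games.

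## 1. Introduction

In fictitious play (Brown, 1951), each player keeps moving an average strategy towards a best response to the others' averages. Heinrich, Lanctot & Silver (2015) showed how to do this in behavioural strategies, in time linear in the game tree. Their main theorem says that the resulting process, XFP, converges to the set of Nash equilibria in every game with the fictitious play property.

Nash equilibrium is a weak prediction in a game tree. An equilibrium may rest on irrational behaviour at unreached information states, and a whole component of equilibria may disappear under arbitrarily small trembles. XFP with exact best responses can converge to such a component from an open set of initial profiles (Section 5.1). A stronger conclusion must therefore specify which approximate best responses are used.

Our first variant is *drifting XFP*. Each player draws a random strategy, keeps it for a block of iterations, and responds with it whenever it is nearly optimal. Our main result, Theorem 6, identifies the limit set of this process in every finite game with perfect recall: almost surely it is a sink. One schedule serves all games, and no genericity is assumed. The process consequently converges to the Nash equilibria in a strictly larger class of games than those with the fictitious play property. In games with that property, it selects an attracting component. In potential games, this component locally maximizes the potential and contains a stable set in the sense of Kohlberg & Mertens (1986). The schedule is extremely slow, and we prove no rate for it.

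Two-player zero-sum games have a single equilibrium component, so selection must take place inside it. Our second variant, *ranked XFP*, adds slowly vanishing trembles that make costlier mistakes rarer. In these games its behavioural strategies approach the proper, and hence sequential, equilibria (Theorem 10).

### 1.1. Related work

Limit sets of generalised weakened fictitious play are internally chain transitive for the best-response dynamics (Benaïm et al., 2005; Leslie & Collins, 2006). That description excludes no Nash equilibrium. Under suitable noise conditions, stochastic approximations reach attainable attractors with positive probability (Faure & Roth, 2010) and avoid linearly unstable rest points (Pemantle, 1990). In regular potential games, best-response dynamics reach a pure equilibrium from almost every initial point (Swenson et al., 2018). These results do not rule out the degenerate components that are typical of game trees. Theorem 6 rules out every set that is not a sink, with probability one.

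The notion of a sink is not ours. It is a version of the cyclically stable sets of Gilboa & Matsui (1991) and of the attractors that Ruelle (1981) related to small random perturbations; see also Papadimitriou & Piliouras (2019). Swinkels (1993) and Demichelis & Ritzberger (2003) linked dynamic and strategic stability. Hurkens (1995) obtained convergence to minimal sets closed under best responses for players with bounded memory. Selection by drift along components appears in Nöldeke & Samuelson (1993), and holding a random strategy for many periods appears in Foster & Young (2006). Our contribution is a game-independent fictitious play whose limit set is exactly a sink.

In zero-sum trees, Miltersen & Sørensen (2008) compute proper equilibria by linear programming. Bernasconi et al. (2022) reach extensive-form perfect equilibria by tracking perturbed games with mirror descent. The fictitious plays of Hendon et al. (1996) yield a sequential equilibrium if they converge, which is not guaranteed. Our trembles combine the permuted weights of Kohlberg & Mertens (1986) with the result of Zhang et al. (2026) that properness can be enforced at the level of sequences.

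## 2. Background

### 2.1. Extensive-Form

All games are finite, have perfect recall, and give positive probability to every chance move. A behavioural strategy $\pi^i$ assigns to each information state $u$ of player $i$ a distribution $\pi^i(u)$ over the actions $A(u)$. Player $i$'s expected payoff is $R^i$. An $\epsilon$-best response falls short of the best payoff by at most $\epsilon$. The *outcome* of a profile is its distribution over terminal states.

### 2.2. Normal-Form

A pure strategy chooses an action at each of a player's information states, and a mixed strategy is a distribution over pure strategies. In a *potential game*, there is a function $\Phi$ of the pure profiles such that every unilateral deviation changes $\Phi$ and the deviator's payoff equally.

**Definition 1** (Myerson, 1978). A completely mixed profile $\Pi$ is *$\eta$-proper* if $\Pi^i(s)\le\eta\,\Pi^i(s')$ whenever $s$ earns less than $s'$ against $\Pi^{-i}$. Limits of such profiles as $\eta\to0$ are *proper equilibria*.

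Let $\mathcal P$ be the set of limits, as $\eta\to0$, of behavioural profiles induced by $\eta$-proper profiles. Its members are realization-equivalent to proper equilibria. They are also quasi-perfect and hence sequential (van Damme, 1984).

**Definition 2** (Kohlberg & Mertens, 1986). A *$\delta$-restriction* confines each player to a polytope of completely mixed strategies within Hausdorff distance $\delta$ of their simplex. A closed set of Nash equilibria is *robust* if for every $r>0$ there is $\delta>0$ such that every $\delta$-restriction has an equilibrium within $r$ of the set. Minimal robust sets are *fully stable*.

Kohlberg and Mertens show that every robust set contains a fully stable set. They also show that every fully stable set contains a proper equilibrium and a stable set in their sense. We regard a restriction as a finite game whose pure strategies are the vertices of the polytopes.

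### 2.3. Realization-equivalence

Let $\sigma_u$ be the sequence of a player's own actions that leads to $u$. A *realization plan* is a nonnegative vector, indexed by sequences, with
$$x^i(\emptyset)=1,\qquad x^i(\sigma_u)=\sum_{a\in A(u)}x^i(\sigma_ua).$$
Strategies are realization-equivalent if they have the same plan. A pure strategy $s$ has a binary plan $e_s$, and it *plays* $\sigma$ if $e_s(\sigma)=1$.

Let $X=\prod_iX^i\subset[0,1]^d$ be the polytope of plan profiles, where $d$ is the total number of sequences. We use the maximum norm. Payoffs take the form $R^i(x)=\langle g^i(x),x^i\rangle$, where $g^i$ is multilinear in the opponents' plans. The *loss* of a response profile $b$ at $x$ is
$$\ell(b,x)=\max_i\max_{y\in X^i}\langle g^i(x),y-b^i\rangle .$$
It is convex in $b$. Fix $\Lambda\ge1$ such that it is $\Lambda$-Lipschitz in each argument.

### 2.4. Fictitious Play

Throughout, stepsizes $\alpha_t\in(0,1)$ are deterministic, tend to zero and have infinite sum. An *XFP process* picks $\epsilon_t$-best responses $\beta_t$ to $\pi_t$, with $\epsilon_t\to0$. Writing $b_t$ and $x_t$ for their plans, it updates
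$$\pi^i_{t+1}(u)=\pi^i_t(u)+\frac{\alpha_tb^i_t(\sigma_u)\,\big(\beta^i_t(u)-\pi^i_t(u)\big)}{(1-\alpha_t)x^i_t(\sigma_u)+\alpha_tb^i_t(\sigma_u)},\tag{1}$$
with no change where the denominator vanishes.

A game has the *fictitious play property* if every generalised weakened fictitious play of its normal form converges to the set of Nash equilibria. Two-player zero-sum games and potential games have this property (Leslie & Collins, 2006). We use it only through the following theorem.

**Theorem 3** (Heinrich et al., 2015, Theorem 7). *Every XFP process satisfies $x_{t+1}=(1-\alpha_t)x_t+\alpha_tb_t$. In a game with the fictitious play property, all its limit points are Nash equilibria.*

### 2.5. Semialgebraic Sets

We use the following facts (Bochnak et al., 1998). Sets defined from polynomial inequalities by first-order formulas are semialgebraic, and have finitely many connected components. A polynomial has finitely many critical values. As $\eta\downarrow0$, a nonnegative semialgebraic function of $\eta$ either eventually vanishes or is asymptotic to $c\eta^q$, with $c>0$ and $q$ rational.

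## 3. Drifting Fictitious Play

In this section we construct an XFP process that escapes from every limit set from which escape is possible.

**Definition 4.** A *$\delta$-path* is a curve in $X$ with $\dot y=b-y$, where the *control* $b(s)\in X$ is piecewise constant and $\ell(b(s),y(s))\le\delta$ at all times. A nonempty compact set $K\subset X$ is *trapping* if for every $r>0$ there is $\delta>0$ such that all $\delta$-paths starting within $\delta$ of $K$ stay within $r$ of $K$. A *sink* is a minimal trapping set.

Paths have speed at most one. Two curves driven by the same control satisfy
$$y(s)-z(s)=e^{-s}\big(y(0)-z(0)\big).\tag{2}$$
Give iteration $t$ the *duration* $a_t=-\log(1-\alpha_t)$. Applying the control $b_t$ for this long carries $x_t$ exactly to $x_{t+1}$. Hence an XFP process follows a $\delta$-path as long as $\epsilon_t+\Lambda a_t\le\delta$.

An escape route may be arbitrarily long. The following lemma replaces it by one whose length is bounded in terms of the dimension and the accuracy alone. This is what makes a game-independent schedule possible.

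**Lemma 5.** *Let $1/h$ be a positive integer. If a $\delta$-path leads from $x$ to $q$, then a $(\delta+2\Lambda h)$-path of duration at most $h^{-d}$ leads from $x$ to within $2h$ of $q$.*

Drifting XFP runs in stages $k=1,2,\dots$, with parameters
$$h_k=4^{-k},\qquad \theta_k=\exp\big(-2^{k^2}\big).$$
Stage $k$ consists of *blocks* of iterations. A block ends as soon as its duration reaches $h_k$.

At the start of a block, each player draws a *candidate* strategy by choosing a uniformly random action distribution independently at each information state. At each iteration of the block, the player responds with the candidate if it is a $2^{-k}$-best response. Otherwise the player uses an exact best response, with ties broken by any measurable rule based on the past.

After a block, if all later iterations have duration at most $h_{k+1}$, an independent common coin ends the stage with probability $\theta_k$.

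**Theorem 6.** *Consider any finite game with perfect recall, any initial profile, and any stepsizes as in Section 2.4. Almost surely, drifting XFP is an XFP process and the set $L$ of limit points of $(x_t)$ is a sink.*

**Corollary 7.** *Suppose that the game has the fictitious play property. Then the following hold almost surely.*

*(a) $L$ is a connected component of the Nash equilibria in $X$. It is attracting: for some $\delta>0$, every XFP process that starts within $\delta$ of $L$ and has $\alpha_t,\epsilon_t\le\delta$ converges to $L$. If the game has finitely many equilibrium outcomes, the outcome of $\pi_t$ converges.*

*(b) Suppose that for some $\delta>0$ all $\delta$-restrictions also have the fictitious play property, as in two-player zero-sum and potential games. Then the mixed profiles with plans in $L$ form a robust set. This set therefore contains a fully stable set, a stable set and a proper equilibrium.*

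*(c) In a potential game, $L$ is a union of faces of $X$, and each of its points is a local maximizer of $\Phi$. If pure profiles with different outcomes have different potentials, the outcome of $\pi_t$ converges to that of a pure equilibrium.*

By (a), no choice of responses can escape the selected component from nearby once stepsizes and tolerances are small. In this sense the selection among components cannot be sharpened. The proofs are in Appendix A.

Algorithm 1 summarizes the process. It adds the evaluation of one candidate per player to XFP, so an iteration remains linear in the size of the tree.

**Algorithm 1** Drifting extensive-form fictitious play

```
t ← 1, k ← 1
loop
    each player i draws a candidate γ^i
    repeat
        each player i sets β^i ← γ^i if this is a 2^(-k)-best response to π_t,
            and otherwise sets β^i to a best response to π_t
        compute π_{t+1} by (1), and set t ← t + 1
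    until the block has duration at least h_k
    if a_s ≤ h_{k+1} for all s ≥ t, then with probability θ_k set k ← k + 1
end loop
```

## 4. Ranked Fictitious Play

This section considers two-player zero-sum games. Section 4.1 defines the responses, and Section 4.2 states their convergence guarantee.

### 4.1. Ranked Responses

Fix a player with $N$ sequences, including $\emptyset$. For $0<\eta\le1/3$, define the strictly decreasing weights
$$\lambda_k=\eta^{k-1}\quad(2\le k\le N),\qquad\lambda_1=1-\sum_{k=2}^N\lambda_k .$$
A *template* $v$ is an ordering $\sigma_1,\dots,\sigma_N$ of the sequences, together with pure strategies $s_k$ that play $\sigma_k$. Its plan is $v(\eta)=\sum_k\lambda_ke_{s_k}$. Let $X^i(\eta)$ be the convex hull of these plans. A *ranked response* to a payoff vector $g$ is a plan $v(\eta)$ that maximizes $\langle g,v(\eta)\rangle$.

To compute one, define by backward induction
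$$Q(\sigma)=g(\sigma)+\sum_{u:\sigma_u=\sigma}\max_aQ(\sigma_ua),\qquad D(\sigma_ua)=\max_{a'}Q(\sigma_ua')-Q(\sigma_ua),$$
and set $D(\emptyset)=0$. Telescoping gives
$$\langle g,e_s\rangle=Q(\emptyset)-\sum_\sigma e_s(\sigma)D(\sigma).\tag{3}$$
Thus the best payoff $V(\sigma)$ among strategies that play $\sigma$ equals $Q(\emptyset)$ minus the sum of $D$ along $\sigma$. A template is optimal exactly when each $s_k$ earns $V(\sigma_k)$ and these values are nonincreasing in $k$. In particular, a ranked response is an $O(\eta)$-best response.

Choose an action $a^*(u)$ with $D(\sigma_ua^*(u))=0$ at every $u$, and let $s_k$ follow $a^*$ away from $\sigma_k$. For $a\ne a^*(u)$, the response gives $\sigma_ua$ the total weight of the sequences that begin with $\sigma_ua$. The rest of the realization weight of $\sigma_u$ goes to $a^*(u)$. The computation takes linear time plus one sort.

The next lemma is a version, for our polytope, of the result of Zhang et al. (2026) mentioned in Section 1.1.

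**Lemma 8.** *Let $S$ be the player's set of pure strategies, and let $\kappa=1/(|S|+1)$. Suppose $\eta$ is below a threshold that depends only on the tree. Then every maximizer of $\langle g,\cdot\rangle$ over $X^i(\eta)$ is the plan of a completely mixed strategy $\Pi$ such that*
$$\langle g,e_s\rangle<\langle g,e_{s'}\rangle\ \Longrightarrow\ \Pi(s)\le(2N+1)\eta^\kappa\,\Pi(s').$$

### 4.2. Convergence

Some information states are reached with probability of the order of a high power of $\eta$. We therefore need an error bound that is uniform over the perturbed games. The following one adapts the induction of Robinson (1951) and Shapiro (1958) to unequal weights and inexact responses.

**Lemma 9.** *Let $B$ be a skew-symmetric $m\times m$ matrix with entries in $[-1,1]$ and columns $B_j$. Let $U_0\in\mathbb R^m$ and $U_{r+1}=U_r+w_rB_{j_r}$, where $0<w_r\le\delta$ and $U_r(j_r)\ge\max U_r-\delta$. If $\sum_{r<T}w_r\le W$ and $\delta\le W$, then*
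$$\max U_T\le\max U_0+C_m\,\delta^{1/m}W^{1-1/m},$$
*where $C_m$ depends only on $m$.*

*Ranked XFP* is update (1) with $b^i_t$ a ranked response to $g^i(x_t)$ at tremble size $\eta_t\in(0,1/3]$.

**Theorem 10.** *For every finite two-player zero-sum game with perfect recall, there are $M,c>0$ with the following property. Suppose that $\eta_t\to0$ and, for all large $t$,*
$$\alpha_t\le\eta_t^M,\qquad|\eta_{t+1}-\eta_t|\le\alpha_t\eta_t^M.\tag{4}$$
*Then ranked XFP, from any initial profile and with any tie-breaking, satisfies* $\operatorname{dist}(\pi_t,\mathcal P)=O(\eta_t^c)$.

The distance is between behavioural strategies, so it covers information states off the equilibrium path. The classical stepsize $\alpha_t=1/(t+1)$, together with $\eta_t=1/(3\log\log(t+15))$, satisfies (4) in every game. The choice $\alpha_t=(t+1)^{-1/2}$ and $\eta_t=t^{-\gamma}/3$, with a game-dependent $0<\gamma<1/(2M)$, gives the polynomial rate $O(t^{-c\gamma})$. The proofs are in Appendix B.

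## 5. Examples

Two examples show that Theorem 6 strengthens the conclusion of Theorem 3 and enlarges its class of games.

### 5.1. An Outside Option

Two players receive a common payoff. Player 1 either chooses Out, which pays 2, or enters the following simultaneous game.

| | Left | Right |
|---|---|---|
| Top | 3 | 0 |
| Bottom | 0 | 1 |

There are two equilibrium components. One is (Top, Left). In the other, player 1 chooses Out and Left has probability at most $2/3$.

Suppose that initially Left has probability below $2/3$, and Bottom has more than three times the realization weight of Top. Then Out and Right are the only best responses, and the update preserves both inequalities. Exact XFP therefore converges to (Out, Right).

This equilibrium is even proper, as trembles of order $\eta$ on Bottom and Left and $\eta^2$ on Top show. However, its component is not a union of faces. By Corollary 7, drifting XFP converges almost surely to the forward-induction solution (Top, Left), from every initial profile.

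### 5.2. A Game Without the Fictitious Play Property

Four players move simultaneously. Players 3 and 4 choose Stop or Continue. Each of them receives 1 if both stop, and 0 otherwise. If both stop, players 1 and 2 each receive 1 for their own first action and 0 for any other. Otherwise players 1 and 2 receive the payoffs of Shapley's (1964) game.

If players 3 and 4 start at Continue, they may continue forever while the others follow Shapley's nonconvergent fictitious play. The game thus lacks the fictitious play property.

Let $p$ be the strict equilibrium in which both stop and the others take their first actions. Near $p$, responses with loss at most $\delta$ lie within $O(\delta)$ of $p$, so $\{p\}$ is trapping.

Stop is always a best response. If players 3 and 4 keep using it, the first actions eventually become the others' only best responses. Hence from every point, and for every $\delta>0$, some $\delta$-path converges to $p$. Every trapping set therefore contains $p$, and $\{p\}$ is the only sink. Drifting XFP converges to it almost surely.

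## 6. Conclusion

We have used the freedom in XFP's approximate best responses to select among equilibria. Drifting XFP almost surely has a sink as its limit set in every finite game with perfect recall. Ranked XFP approaches the proper equilibria of two-player zero-sum games.

The two guarantees belong to different processes, since drifting XFP keeps visiting its entire limit component. The schedules were chosen for the proofs and are too slow for direct use. It remains open how quickly a fictitious play can select a stable component, even in potential games.

## A. Proofs for Section 3

### A.1. Proof of Lemma 5

Let $y$ be the given path, defined on $[0,T]$. Partition $[0,1]^d$ into $h^{-d}$ cubes of side $h$. Set $j_0=0$. Given $j_n$, let $j_n'$ be the last integer in $[j_n,T]$ at which $y$ lies in the same cube as $y(j_n)$. Keep the control on $[j_n',\min(j_n'+1,T)]$. Stop if $j_n'+1\ge T$, and otherwise continue with $j_{n+1}=j_n'+1$.

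The points $y(j_n)$ lie in distinct cubes, so at most $h^{-d}$ segments are kept. Let $z$ start at $x$ and follow their controls in order.

Let $\rho_n$ be the distance between $y(j_n')$ and $z$ at the start of segment $n$. Then $\rho_0\le h$, and (2) gives $\rho_{n+1}\le\rho_n/e+h$. Hence $\rho_n\le2h$ for all $n$. By (2), $z$ stays within $2h$ of the segment of $y$ that it copies. This bounds both its loss and its final distance from $q$. ∎

### A.2. Proof of Theorem 6

Blocks are finite because $\sum_t a_t=\infty$. Stages are almost surely finite because $a_t\to0$ and $\theta_k>0$. The tolerance therefore tends to zero, and drifting XFP is an XFP process.

Put $\delta_k=\frac34\,2^{-k}$. From now on consider only stages $k\ge2$ with $8\Lambda h_k\le\frac14\,2^{-k}$. Write
$$h=h_k,\qquad m=h^{-d-1},\qquad p=(h/d)^{dm}.$$
Every block of stage $k$ has duration in $[h,2h]$.

Condition on the history before stage $k$. We may generate the stage by running it forever and then keeping its first $J$ blocks. Here $J$ is independent of the unending run, and $\Pr(J=j)\le\theta_k$ for every $j$. Number the block boundaries of the unending run $0,1,2,\dots$.

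**Step 1: following a path.** Suppose that a $\delta_k$-path leads from the state at boundary $n$ to a point $q$. We claim that, with conditional probability at least $p$, the state at one of the boundaries $n,\dots,n+m$ is within $5h$ of $q$.

Lemma 5 gives a $(\delta_k+2\Lambda h)$-path $z$ on $[0,T]$, with $T\le h^{-d}$, that starts at the current state and ends within $2h$ of $q$. Measure time from boundary $n$. The times of the later boundaries are determined by the stepsizes, and at most $m$ complete blocks fit into $[0,T]$.

For such a block $[s,s']$, we have
$$z(s')=e^{s-s'}z(s)+(1-e^{s-s'})\,\bar b,$$
where $\bar b\in X$ is a weighted average of the control of $z$ over the block. The curve $z$ moves by at most $2h$ during the block. Convexity of the loss therefore gives $\ell(\bar b,z(s))\le\delta_k+4\Lambda h$.

Call the block *good* if the plan profile $c$ of the candidates is within $h$ of $\bar b$. To bound the probability of this, let $\beta$ be a behavioural profile with plan $\bar b$. Suppose that at each $u$ the candidate lies in
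$$(1-h/d)\,\beta(u)+(h/d)\,\Delta(A(u)),$$
where $\Delta(A(u))$ is the simplex of action distributions. Realization weights are products of at most $d$ action probabilities, so the block is then good. This event has probability $\prod_u(h/d)^{|A(u)|-1}\ge(h/d)^d$. Hence all the blocks are good with probability at least $p$.

Assume that they are. We show by induction that the state is within $h$ of $z$ at each of their boundaries. If this holds at time $s$, then every iterate $x_t$ in the next block is within $3h$ of $z(s)$. Therefore
$$\ell(c,x_t)\le\delta_k+4\Lambda h+\Lambda(h+3h)\le2^{-k}.$$
So all players use their candidates throughout the block. The error at $s'$ is then at most $e^{s-s'}h+(1-e^{s-s'})h=h$.

The last boundary in $[0,T]$ is within time $2h$ of $T$. The state there is within $h+2h+2h$ of $q$, which proves the claim.

**Step 2: a stage visits everything that remains reachable at its end.** Cover $[0,1]^d$ by $h^{-d}$ closed cubes of side $h$, and fix one of them, $I$. Call a boundary *promising* if some $\delta_k$-path from its state meets $I$. Let $H\le\infty$ be the first boundary whose state is within $5h$ of $I$. Let $Y$ be the number of promising boundaries before $H$.

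Apply Step 1 at the $(jm+1)$-th promising boundary, if it occurs before $H$. This gives
$$\Pr\big(Y>(j+1)m\big)\le(1-p)\Pr(Y>jm).$$
Hence $\mathbb EY\le m/p$. Since $J$ is independent of the unending run,
$$\Pr(J\text{ is promising and }J<H)\le\theta_k\,\mathbb EY\le\theta_km/p .$$
The sum of these bounds over all cubes is
$$h^{-d}\theta_km/p=\exp\big(2^{O(k)}-2^{k^2}\big),$$
where the implied constant depends only on $d$. This is summable in $k$.

Let $x^{(k)}$ be the state at the end of stage $k$. Let $Z_k$ be the closure of the set of points reached by $\delta_k$-paths from $x^{(k)}$. By the Borel–Cantelli lemma, almost surely, for all large $k$,
$$\text{every point of }Z_k\text{ is within }6h_k\text{ of a state visited in stage }k.\tag{5}$$

**Step 3: the limit set.** After stage $k$, the process follows a $\delta_k$-path, because $2^{-k-1}+\Lambda h_{k+1}\le\delta_k$. Hence $L\subset Z_k$. Concatenating paths also gives $Z_{k+1}\subset Z_k$. Conversely, (5) shows that every point of $\bigcap_kZ_k$ is a limit point. Thus
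$$L=\bigcap_kZ_k .$$

**Step 4: $L$ is a sink.** Fix $r>0$. By compactness, some $Z_k$ lies within $r/2$ of $L$. Choose $0<\delta\le r/4$ with $(1+2\Lambda)\delta\le\delta_k$.

Let $y$ be a $\delta$-path that starts within $\delta$ of $L$. Since $L\subset Z_k$, some $\delta_k$-path leads from $x^{(k)}$ to within $2\delta$ of $y(0)$. Continue that path with the control of $y$. By (2), the continuation stays within $2\delta$ of $y$. It is therefore a $\delta_k$-path and lies in $Z_k$. So $y$ stays within $2\delta+r/2\le r$ of $L$, and $L$ is trapping.

Finally, let $K\subset L$ be trapping. For each $\delta>0$, the process eventually follows a $\delta$-path, and it comes within $\delta$ of $K$ at arbitrarily late times. Hence $L$ lies within $r$ of $K$ for every $r>0$. Thus $K=L$. ∎

### A.3. Proof of Corollary 7

**(a)** The set $L$ is connected, because $X$ is compact and $x_{t+1}-x_t\to0$. By Theorem 3, it lies in one component $C$ of the Nash equilibria.

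Take $q\in C$ and $\rho>0$. Choose $p_0\in L$ and $p_1,\dots,p_n=q$ in $C$, with consecutive distances at most $\rho$. Starting at $p_0$, apply the controls $p_1,\dots,p_n$ for one unit of time each. As in Lemma 5, the state stays within $2\rho$ of the current control. Since $\ell(p_j,p_j)=0$, this is a $2\Lambda\rho$-path, and it ends within $2\rho$ of $q$. As $L$ is trapping and $\rho$ is arbitrary, $q\in L$. Hence $L=C$.

The equilibria form a compact semialgebraic set, so the other components are at positive distance from $L$. Take $r$ smaller than this distance. An XFP process that starts close enough to $L$, with small enough stepsizes and tolerances, stays within $r$ of $L$. By Theorem 3, it converges to $L$.

If there are finitely many equilibrium outcomes, the continuous outcome map is constant on the connected set $L$.

**(b)** In a $\delta$-restriction, start fictitious play from a profile whose plan is within $O(\delta)$ of $L$. Use stepsizes $\delta/t$ and exact best responses of the restriction. These responses have loss $O(\delta)$ in the original game, so the plans follow an $O(\delta)$-path.

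Given $r>0$, this path stays within $r$ of $L$ if $\delta$ is small. Its limit points are equilibria of the restriction. So every $\delta$-restriction has an equilibrium whose plan is within $r$ of $L$. By compactness, mixed profiles whose plans are close to $L$ are close to mixed profiles with plans in $L$. This proves robustness.

Restrictions of two-player zero-sum games and of potential games are games of the same kind, so these games satisfy the hypothesis.

**(c)** Replacing a mixed strategy by a realization-equivalent one changes neither its owner's payoff nor the expected potential. Thus $\Phi$ defines a polynomial on $X$ that is affine in each player's plan. An equilibrium is a critical point of $\Phi$ on the face that contains it in its relative interior. So $\Phi$ takes finitely many values on the equilibria, and has a constant value $\phi$ on $L$.

Suppose that $\Phi(y)>\phi$ for some $y$ within the distance $\delta$ of part (a) from $L$. Run XFP from $y$ with exact best responses and stepsizes $\rho/t$. The first-order change of $\Phi$ is nonnegative, so iteration $t$ lowers $\Phi$ by at most $O(\rho^2/t^2)$. For small $\rho$, the potential stays above $(\Phi(y)+\phi)/2$. Yet the process converges to $L$ by (a), a contradiction. Hence $\Phi\le\phi$ near $L$.

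Let $q\in L$ lie in the relative interior of a face $F$. An affine function with an interior local maximum is constant. Applying this to one player at a time shows that $\Phi=\phi$ near $q$ in $F$. Since $\Phi$ is a polynomial, $\Phi=\phi$ on all of $F$.

Points of $F$ that are close to $L$ are therefore local maximizers of $\Phi$. They are equilibria, and so belong to $L$. Thus $F\cap L$ is nonempty, open and closed in $F$, which gives $F\subset L$.

Under the last hypothesis of (c), all pure profiles in $L$ have the same outcome. The outcome map is affine in each player's plan, so it is constant on $L$. ∎

## B. Proofs for Section 4

### B.1. Proof of Lemma 8

List the distinct payoffs of pure strategies in decreasing order. The *level* of a pure strategy is the position of its payoff in this list. The level of a sequence $\sigma$ is the position of $V(\sigma)$. Let $n_j\ge1$ be the number of sequences of level at most $j$.

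A maximizer $x$ is a mixture of optimal templates. In each of them, the sequences of level at most $j$ occupy the first $n_j$ positions. The strategies in those positions play no sequence of higher level. Hence
$$x(\sigma)\ge\tfrac12\eta^{n_j-1}\ \text{ if level}(\sigma)\le j,\qquad x(\sigma)\le2\eta^{n_j}\ \text{ if level}(\sigma)>j.\tag{6}$$

Put $\mu_j=\eta^{n_j-1+j\kappa}$. Then $\mu_{j+1}\le\eta^\kappa\mu_j$ and $\eta^{n_j}\le\eta^\kappa\mu_j$. Give every pure strategy of level $j$ the initial weight $\mu_j$, and let
$$y=x-\sum_s\mu_{\text{level}(s)}\,e_s$$
be the residual. It satisfies $y(\sigma_u)=\sum_ay(\sigma_ua)$. A sequence of level $j$ has lost at most $|S|\mu_j$. So for small $\eta$, we have $y(\sigma)\ge\frac14\eta^{n_j-1}$ whenever $\text{level}(\sigma)\le j$.

We distribute the residual greedily. Among the sequences with positive residual, take one of highest level, say $\sigma$ of level $j$. Find a pure strategy $s$ of level $j$ that plays $\sigma$ and plays only sequences with positive residual. Transfer to $s$ the largest multiple of $e_s$ that keeps the residual nonnegative. Each step zeroes a coordinate, so the procedure ends with zero residual.

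A step lowers the residual of its chosen sequence by the transferred weight. By (6),
$$\text{the steps of level above }j\text{ transfer a total weight of at most }2N\eta^{n_j}.\tag{7}$$

We must show that $s$ exists at each step. At a step of level $j\ge2$, all earlier steps had level at least $j$. By (7), every sequence of level below $j$ still has residual at least
$$\tfrac14\eta^{n_{j-1}-1}-2N\eta^{n_{j-1}}>0 .$$

Let $s$ follow $\sigma$, whose prefixes have positive residual. Working down from the root, consider any other information state $u$ for which $s$ plays $\sigma_u$.

- If $\sigma_u$ has level below $j$, choose $a$ with $D(\sigma_ua)=0$. Then $\sigma_ua$ has the same level, and so has positive residual.
- If $\sigma_u$ has level $j$, choose $a$ such that $\sigma_ua$ has positive residual. By maximality of $j$, this sequence also has level $j$, so $D(\sigma_ua)=0$.

By (3), the resulting strategy earns $V(\sigma)$, as required.

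The final weights form a completely mixed strategy $\Pi$ with plan $x$. If $s'$ has level $j$ and $s$ has a higher level, then (7) gives
$$\Pi(s)\le\mu_{j+1}+2N\eta^{n_j}\le(2N+1)\eta^\kappa\mu_j\le(2N+1)\eta^\kappa\,\Pi(s').\qquad∎$$

### B.2. Proof of Lemma 9

We use induction on $m$. For $m=1$ we have $B=0$, and $C_1=0$ suffices.

For $m\ge2$, put $\omega=\delta^{1/m}W^{1-1/m}\in[\delta,W]$. Split the steps into consecutive intervals of weight at most $2\omega$, all but the last having weight at least $\omega$. There are at most $2W/\omega$ intervals. Call an interval *full* if every coordinate comes within $\delta$ of the maximum at some time in it, endpoints included.

Suppose that a full interval ends at time $q$. Every coordinate moves by at most $2\omega$ within it, so $\max U_q-\min U_q\le\delta+4\omega\le5\omega$. Moreover, $U_q-U_0=Bz$ for a nonzero vector $z\ge0$. Since $z^\top Bz=0$, some coordinate of $U_q-U_0$ is nonpositive. Hence $\max U_q\le\max U_0+5\omega$.

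In an interval that is not full, some coordinate is never chosen and never maximal. Delete it. By induction, the maximum increases over the interval by at most
$$C_{m-1}\,\delta^{\frac1{m-1}}(2\omega)^{1-\frac1{m-1}}\le2C_{m-1}\,\omega^2/W .$$
Sum this bound over the intervals after the last full one, or over all intervals if none is full. The claim follows with $C_m=5+4C_{m-1}$. ∎

### B.3. Proof of Theorem 10

Write $R=R^1=-R^2$, scaled so that $|R|\le1/2$. Let $m$ be the number of template pairs $v=(v^1,v^2)$. Let $N$ be the larger of the players' numbers of sequences, and let $X(\eta)=X^1(\eta)\times X^2(\eta)$. Define
$$U(x,\eta)_v=R\big(v^1(\eta),x^2\big)-R\big(x^1,v^2(\eta)\big),$$
$$F(x,\eta)=\max\Big\{\max_vU(x,\eta)_v,\ \operatorname{dist}\big(x,X(\eta)\big)\Big\}.$$
The function $F$ is nonnegative, Lipschitz and semialgebraic. Its zero set $E(\eta)$ is the nonempty compact set of equilibria of the game played on $X(\eta)$.

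**Choice of $M$.** The function
$$\varphi(\eta)=\min\Big(\{1\}\cup\big\{F(x,\eta):x\in X,\ \operatorname{dist}(x,E(\eta))\ge\eta^N\big\}\Big)$$
is positive and semialgebraic. So there is $K\ge1$ with $\varphi(\eta)\ge\eta^K$ for all small $\eta$. Set $M=m(K+1)$.

**Tracking the perturbed equilibria.** Fix a large $t$ and write $\eta=\eta_t$. For $r\ge t$, let
$$W_r=\prod_{s=t}^{r-1}(1-\alpha_s)^{-1},\qquad w_r=W_{r+1}-W_r=\alpha_rW_{r+1}.$$
Let $t'$ be the first index with $W_{t'}\ge2$. Then $W_{t'}\le3$, so $\sum_{t\le r<t'}\alpha_r\le\sum_{t\le r<t'}w_r\le2$. Induction on $r$, using (4), gives
$$|\eta_r-\eta|\le2(2\eta)^M\le\eta/2\qquad(t\le r\le t').$$
It follows that $w_r=O(\eta^M)$ on this window.

Let $v_r$ be the template pair used at iteration $r$. Freeze the tremble size by setting
$$\tilde x_t=x_t,\qquad\tilde x_{r+1}=(1-\alpha_r)\tilde x_r+\alpha_rv_r(\eta).$$
Then $\|\tilde x_r-x_r\|=O(\eta^M)$ on the window.

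Since $U$ is linear in $x$, the vectors $U_r=W_rU(\tilde x_r,\eta)$ satisfy
$$U_{r+1}=U_r+w_rB_{v_r},\qquad B_{v,v'}=U\big(v'(\eta),\eta\big)_v .$$
The matrix $B$ is skew-symmetric, with entries in $[-1,1]$. The index $v_r$ maximizes $U(x_r,\eta_r)$, so its coordinate in $U_r$ is within $O(\eta^M)$ of the maximum. Lemma 9 yields
$$\max_vU(\tilde x_r,\eta)_v\le\frac{\max_vU(x_t,\eta)_v}{W_r}+O(\eta^{K+1}).$$
By convexity, $\operatorname{dist}(\tilde x_r,X(\eta))\le\operatorname{dist}(x_t,X(\eta))/W_r$. As $F$ is Lipschitz, there is a constant $C$, independent of $t$, with
$$F(x_r,\eta_r)\le F(x_t,\eta_t)/W_r+C\eta_t^{K+1}\qquad(t\le r\le t').\tag{8}$$

Put $f_t=F(x_t,\eta_t)/\eta_t^{K+1}$. The ratio $\eta_r/\eta_t$ tends to one uniformly on the window. So (8) gives $f_{t'}\le\frac34f_t+2C$ for large $t$. Thus $f$ is bounded at the ends of successive windows, and by (8) also inside them.

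Consequently $F(x_t,\eta_t)<\eta_t^K\le\varphi(\eta_t)$ for all large $t$. By the definition of $\varphi$, the point $x_t$ is within $\eta_t^N$ of some $x_t^*\in E(\eta_t)$.

**Behavioural strategies.** Every coordinate of a point in $X(\eta_t)$ is at least $\frac12\eta_t^{N-1}$. So the coordinates of $x_t$ and $x_t^*$ agree up to factors $1\pm2\eta_t$. Action probabilities are ratios of these coordinates. Hence $\pi_t$ is within $O(\eta_t)$ of the behavioural profile $\pi(x_t^*)$ induced by $x_t^*$.

Let $\mathcal P_0$ be the set of limits of profiles $\pi(x)$ with $x\in E(\eta)$ and $\eta\to0$. It is nonempty, compact and semialgebraic. By Lemma 8, for small $\eta$, every $x\in E(\eta)$ is the plan of a $(2N+1)\eta^\kappa$-proper profile, where $\kappa$ is the smaller of the two players' exponents. Hence $\mathcal P_0\subset\mathcal P$.

The semialgebraic function $\max_{x\in E(\eta)}\operatorname{dist}(\pi(x),\mathcal P_0)$ tends to zero by compactness. It is therefore $O(\eta^c)$ for some $c\in(0,1]$. We conclude that $\operatorname{dist}(\pi_t,\mathcal P)=O(\eta_t^c)$. ∎

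## References

Benaïm, M., Hofbauer, J., and Sorin, S. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.

Bernasconi, M., Marchesi, A., and Trovò, F. Last-iterate convergence to trembling-hand perfect equilibria. arXiv:2208.08238, 2022.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Brown, G. W. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.

Demichelis, S. and Ritzberger, K. From evolutionary to strategic stability. *J. Econ. Theory*, 2003.

Faure, M. and Roth, G. Stochastic approximations of set-valued dynamical systems: convergence with positive probability to an attractor. *Math. Oper. Res.*, 2010.

Foster, D. P. and Young, H. P. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 2006.

Gilboa, I. and Matsui, A. Social stability and equilibrium. *Econometrica*, 1991.

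Heinrich, J., Lanctot, M., and Silver, D. Fictitious self-play in extensive-form games. *ICML*, 2015.

Hendon, E., Jacobsen, H. J., and Sloth, B. Fictitious play in extensive form games. *Games Econ. Behav.*, 1996.

Hurkens, S. Learning by forgetful players. *Games Econ. Behav.*, 1995.

Kohlberg, E. and Mertens, J.-F. On the strategic stability of equilibria. *Econometrica*, 1986.

Leslie, D. S. and Collins, E. J. Generalised weakened fictitious play. *Games Econ. Behav.*, 2006.

Miltersen, P. B. and Sørensen, T. B. Fast algorithms for finding proper strategies in game trees. *SODA*, 2008.

Myerson, R. B. Refinements of the Nash equilibrium concept. *Int. J. Game Theory*, 1978.

Nöldeke, G. and Samuelson, L. An evolutionary analysis of backward and forward induction. *Games Econ. Behav.*, 1993.

Papadimitriou, C. and Piliouras, G. Game dynamics as the meaning of a game. *SIGecom Exchanges*, 2019.

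Pemantle, R. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

Robinson, J. An iterative method of solving a game. *Ann. Math.*, 1951.

Ruelle, D. Small random perturbations of dynamical systems and the definition of attractors. *Comm. Math. Phys.*, 1981.

Shapiro, H. N. Note on a computation method in the theory of games. *Comm. Pure Appl. Math.*, 1958.

Shapley, L. S. Some topics in two-person games. In *Advances in Game Theory*, 1964.

Swenson, B., Murray, R., and Kar, S. On best-response dynamics in potential games. *SIAM J. Control Optim.*, 2018.

Swinkels, J. M. Adjustment dynamics and rational play in games. *Games Econ. Behav.*, 1993.

van Damme, E. A relation between perfect equilibria in extensive form games and proper equilibria in normal form games. *Int. J. Game Theory*, 1984.

Zhang, B. H., Anagnostides, I., Fragkia, K., Balcan, M.-F., and Sandholm, T. The complexity of proper equilibrium in extensive-form and polytope games. arXiv:2602.10096, 2026.
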